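# Prescribing the Self-Stable Speeds of a Whipple Bicycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets of forward speeds can be the linear self-stability set of a Whipple bicycle whose masses are nonnegative and lie above the ground. They are exactly the empty set, $(v_1,v_2)$, $(v_1,\infty)$ and $(v_1,v_2)\cup(v_3,\infty)$, with $0<v_1<v_2\le v_3$. Each is attained with any rear frame that satisfies two moment inequalities, by designing the fork and steering axis and using sufficiently light wheels. We also prove a lower bound on the self-stable speed of every bicycle. For such a rear frame, with bounded fork and trail, the lowest attainable speed scales as the fourth root of the wheel inertia, and the constant in the bound is asymptotically sharp for a rod-shaped rear frame. Finally, outside a set of measure zero, every speed-dependent quartic of the bicycle form with a positive root at zero speed is the characteristic polynomial of a bicycle.

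## I. Introduction

An uncontrolled bicycle falls over at rest, yet it may balance itself when rolling. The linearized equations that describe this go back to Whipple [1], and their benchmark form is given in [2]. For a given design, the self-stable speeds are easy to compute. The inverse question is harder: what behavior can be obtained from *some* design? The 25 parameters enter the equations in an entangled way, and they must come from an actual distribution of mass.

Xiong et al. [3] imposed the rule of turning toward a fall (TTF) by a servo, making the steer angle proportional to the lean angle. They found a lowest speed below which no TTF gain stabilizes the uniform straight forward motion (USFM) of their bicycle, and they named USFM at ultra-low speed as a goal. Their lowest speed depends only on the design. This raises the question of how much can be achieved by design alone, with no servo.

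This paper answers that question for the linearized Whipple model.

1. We find all possible sets of self-stable speeds and realize each with exactly prescribed endpoints (Theorem 1). The wheelbase, the wheel radii and the rear frame, including a rigid rider, may be fixed in advance. The rear frame must satisfy two inequalities that hold for usual bicycles, and the wheels must be light. In particular, a bicycle can lose its self-stability as it speeds up and then regain it.
2. We prove a lower bound on the self-stable speed of every bicycle (Theorem 2). For light wheels and small trail it becomes
$$v\gtrsim\sqrt{2gw}\,\big(I_{f,xx}/I_c\big)^{1/4},$$
where $w$ is the wheelbase, $I_{f,xx}$ is the diametral inertia of the front wheel, and $I_c$ is the central roll inertia of the bicycle. Neither the exponent nor the constant can be improved (Theorem 3).
3. We show that, generically, falling over at rest is the only constraint on the coefficients of the characteristic polynomial (Theorem 4).

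Sect. II discusses earlier results, and Sect. III sets up the model. The theorems are proved in Sect. IV. Sect. V gives an explicit bicycle with two stable ranges and a comparison with proportional steering. Sect. VI concludes.

## II. Related work

Meijaard et al. [2] established the linearized equations used here. Their benchmark bicycle is self-stable on one bounded interval, between its weave and capsize speeds. Åström et al. [4] surveyed the subject from the viewpoint of control. The study of general designs through the Hurwitz conditions was pursued by Papadopoulos [5], Hand [6] and Kooijman et al. [7]. The last of these works showed that neither gyroscopic nor caster effects are necessary for self-stability, whereas some coupling from lean to steer is. We take from it the idea of steering by a small, well-placed front mass. The Hurwitz conditions visibly allow at most two stable intervals, but we know of no earlier example with two, nor of a description of all attainable sets.

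More is known for simplified models. Kirillov [8] gave an explicit critical speed for the two-mass-skate model of [7], whose nonlinear equations were studied by Ricci and Frosali [9]. This speed can tend to zero with the tilt of the steering axis. However, the model has no wheel inertia, and these designs place the rear frame's mass ahead of the front contact. Warner and Corbett [10] neglected the steering inertia, found a critical speed that also vanishes with the tilt, and argued that steering inertia is harmful. Theorems 2 and 3 quantify the effect of wheel inertia in the Whipple model.

## III. Linearized dynamics of bicycle

### A. Whipple bicycle model

The bicycle has a rear wheel, a rear frame, a front frame (the *fork*) and a front wheel, indexed by $r,b,h,f$. The first two form the rear assembly and the last two the front assembly. The geometry is given by the wheelbase $w>0$, the trail $c\in\mathbb R$, the tilt $|\lambda|<\pi/2$ and the wheel radii $r_r,r_f$. In the upright configuration, the origin is the rear contact point, $x$ points forward and $z$ points up.

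Each body is a finite nonnegative mass distribution with bounded support in $z\ge0$, symmetric in $y$. Each wheel is rotationally symmetric about its axle and has positive polar inertia. Point masses and hoops are allowed and, as usual, collisions between parts are ignored. Let $\mu$ be the whole mass distribution and $\mu_T$ its total mass. We choose the unit of time so that $g=1$.

Put $\gamma=c/w$ and $t=\tan\lambda$, and define the vector fields
$$V_0=(0,1,0),\qquad V_1=(0,z,-y),\qquad V_3=(-y,\,x+c,\,0)/w,$$
$$V_2=\begin{cases}\gamma(-y,x,0)&\text{on the rear assembly,}\\ (1+\gamma)(-y,x-w,0)+tV_1&\text{on the front assembly.}\end{cases}$$
With $\langle V,V'\rangle=\int V\cdot V'\,d\mu$, set
$$\begin{gathered}
I=\|V_1\|^2,\qquad m=\langle V_1,V_2\rangle,\qquad n=\|V_2\|^2,\\
H=\langle V_0,V_1\rangle,\quad S=\langle V_0,V_2\rangle,\quad J=\langle V_3,V_1\rangle,\quad k=\langle V_3,V_2\rangle .
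\end{gathered}\tag{1}$$
The spin coefficients of the wheels are $S_r=I_{r,yy}/r_r$ and $S_f=I_{f,yy}/r_f$. Set
$$G=\gamma S_r+(1+\gamma)S_f,\quad N=J+G,\quad Q=\frac{H+S_r+S_f}{w},\quad R=\frac{S+tS_f}{w}.\tag{2}$$
Note that $I,H,Q>0$.

Let $\theta$ be the lean angle, and let $\chi$ be $\cos\lambda$ times the steer angle, both positive to the same side. The equations linearized about the USFM at speed $v$ are $L(s,v)(\theta,\chi)^{T}=0$, where $s$ stands for the time derivative and
$$L=\begin{pmatrix}Is^2-H& ms^2+Nvs+Qv^2-S\\ ms^2-Gvs-S& ns^2+kvs+Rv^2-tS\end{pmatrix}.\tag{3}$$
These are the equations of [2, Appendix A], with the second row and column divided by $\cos\lambda$. In the notation used there, where $z$ points down,
$$I=I_{Txx},\quad H=-m_Tz_T,\quad S=\frac{S_A}{\cos\lambda},\quad J=\frac{I_{Txz}}{w}+\gamma H,$$
$$m=\frac{M_{\phi\delta}}{\cos\lambda},\quad n=\frac{M_{\delta\delta}}{\cos^2\lambda},\quad k=\frac{C_{1\delta\delta}}{\cos^2\lambda}.$$

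We need two more fields. The first is $V_c=V_1-(H/\mu_T)V_0$. Its squared norm $I_c=I-H^2/\mu_T>0$ is the roll inertia about the center of mass. The second, $Y$, equals $\gamma(-y,x,0)$ on the rear wheel, $(1+\gamma)(-y,x-w,0)$ on the front wheel, and zero on the frames. By the symmetry of the wheels,
$$Y\perp V_0,V_1,\qquad \langle Y,V_2\rangle=\|Y\|^2=j:=\gamma^2I_{r,xx}+(1+\gamma)^2I_{f,xx}>0.\tag{4}$$
In particular, $V_1$ and $V_2$ are independent, so $In-m^2>0$.

### B. Characteristic equation

Write $u=v^2$. Then $\det L=As^4+Bvs^3+Cs^2+Dvs+E$, where
$$\begin{aligned}
A&=In-m^2,\qquad B=Ik-Jm,\\
C(u)&=2mS-Hn-ItS+u(IR+NG-mQ),\\
D(u)&=JS-Hk+uQG,\\
E(u)&=S(Ht-S)+u(QS-HR).
\end{aligned}\tag{5}$$
The bicycle is *self-stable* at $v>0$ if all four roots have negative real parts. Let $\Sigma$ be the set of such speeds. Since $A>0$, the Hurwitz criterion says that $v\in\Sigma$ if and only if
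$$B>0,\quad D>0,\quad E>0,\quad \Delta:=BCD-AD^2-B^2E>0.\tag{6}$$
These conditions imply $C>0$.

Define
$$W=IS-Hm,\qquad P=SV_1-HV_2 .$$
Then $\|P\|^2=IS^2-2HmS+H^2n>0$, and (5) gives two identities:
$$HC+IE=u(QW+HNG)-\|P\|^2,\tag{7}$$
$$HB+ID=JW+uIQG.\tag{8}$$
By (7), every self-stable speed satisfies
$$u(QW+HNG)>\|P\|^2>0.\tag{9}$$

Inequality (9) is a quantitative form of TTF. At an instant when $\chi=\dot\chi=0$, equation (3) gives $A\ddot\chi=W\theta+IGv\dot\theta$. Thus $W$ and $G$ measure how strongly the free steering turns toward a lean and a lean rate.

## IV. Design and stability

Call a rear frame *ordinary*, for a given wheelbase, if
$$\int_b xz\,d\mu>0,\qquad K:=\int_b\big(x(w-x)-y^2\big)\,d\mu>0.\tag{10}$$
The second condition reads $I_{b,zz}<m_bx_b(w-x_b)$, where $(x_b,z_b)$ is the frame's center of mass. Both hold for a narrow frame located between the contact points, and both hold for the bicycle of [3].

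By *wheels of density $\varepsilon$* we mean two arbitrary fixed reference wheels whose mass distributions are multiplied by $\varepsilon$. Their radii do not change.

### A. Sets of self-stable speeds

**Theorem 1.**

(a) *For every bicycle, $\Sigma$ is one of*
$$\emptyset,\qquad (v_1,v_2),\qquad (v_1,\infty),\qquad (v_1,v_2)\cup(v_3,\infty),\tag{11}$$
*where $0<v_1<v_2\le v_3<\infty$. The last case requires $G>0$.*

(b) *Fix a wheelbase, an ordinary rear frame, two reference wheels and any set in (11). For all sufficiently small $\varepsilon>0$, there are a trail, a tilt and a fork such that, with wheels of density $\varepsilon$, $\Sigma$ equals this set.*

*Proof of (a).* Let $U=\{v^2:v\in\Sigma\}$ be nonempty. It is open, and $\inf U>0$ by (9). By (6), it is the intersection of an interval with $\{\Delta>0\}$. Since $\deg\Delta\le2$, it has at most two components.

Suppose it has two. Then there are $u_1<u_2<u_3$ with $u_1,u_3\in U$ and $\Delta(u_2)\le0$. Hence $\Delta$ is a strictly convex quadratic, positive outside $(u_1,u_3)$. Its leading coefficient is $D'(BC'-AD')$, where primes denote slopes in $u$. Therefore $D'\neq0$, and $C'$ has the sign of $D'$.

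The zero $d$ of $D$ lies outside $[u_1,u_3]$, so $0<\Delta(d)=-B^2E(d)$. Thus $E(d)<0<E(u_1)$, while $D(d)=0<D(u_1)$. So $E'$ also has the sign of $D'$. By (7) and (9), $HC'+IE'>0$, and hence all three slopes are positive. It follows that $[u_3,\infty)\subset U$ and $G=D'/Q>0$. ∎

*Proof of (b).* For the empty set, take $c=\lambda=0$ and put the fork's mass on the steering axis. Then $S=t=0$ and $E\equiv0$.

For the other sets, take $w=1$ and normalize the reference wheels so that $S_f=\varepsilon$. We solve the problem explicitly at $\varepsilon=0$ and then continue the solution.

*Step 1: a light front assembly.* Give the front assembly a mass distribution $\varepsilon\hat\mu$, and put $c=\varepsilon\hat c$. Each of $m,n,k,S,G,R$ and $A,\dots,E$ is then $\varepsilon$ times a smooth function. In this proof we divide them by $\varepsilon$ and keep the same letters, which does not affect (6).

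At $\varepsilon=0$, the numbers $I,H,J$ are moments of the rear frame alone and are positive. Moreover $G=1$, $R=S+t$, $Q=H$ and $N=J$. So (5) becomes
$$\begin{gathered}
A=In,\qquad B=Ik-Jm,\qquad C=-Hn-ItS+u\big(I(S+t)+J-Hm\big),\\
D=JS-Hk+Hu,\qquad E=Ht(S-u).
\end{gathered}\tag{12}$$

*Step 2: inversion of (12).* Take as data a large number $B$, two numbers $d<e$, and a monic quadratic $q$ with $q(d)\ne0$. These are five real parameters. Put
$$\tau=\frac{q(d)}{e-d},\qquad \ell=e-\frac{q(e)}{e-d}.$$
Comparing leading coefficients and values at $d$ and $e$ gives
$$q(u)=(u-d)(u-\ell)-\tau(u-e).\tag{13}$$
Next put
$$\nu=\frac{B\ell+I\tau e}{B-Id},\qquad \kappa=\frac{J+H(B-Id)/J}{B+I\tau+I\nu},$$
and choose
$$S=e,\quad k=d+\frac{Je}{H},\quad m=\frac{Ik-B}{J},\quad t=-\kappa\tau,\quad n=\frac{B\kappa\nu}{H}.\tag{14}$$
Substitution in (12) returns the given $B$, and
$$D=H(u-d),\qquad E=H\kappa\tau(u-e),\qquad C=\kappa\big[I\tau e-B\nu+(B+I\nu)u\big].$$
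Since $AD/B=I\kappa\nu(u-d)$, we get $C-AD/B=\kappa B(u-\ell)$. By (13),
$$\Delta=B^2H\kappa\,q(u).$$

As $B\to\infty$ with the other data fixed,
$$\kappa\to H/J>0,\qquad tJ\to-\tau H,\qquad n/B\to\ell/J.\tag{15}$$
For large $B$, conditions (6) therefore reduce to
$$u>d,\qquad \tau(u-e)>0,\qquad q(u)>0.\tag{16}$$

*Step 3: choice of the data.* Write $u_i=v_i^2$ and use the following table.

| Target set | $e$ | $q(u)$ | $d$ |
|---|---|---|---|
| $(v_1,\infty)$ | $u_1$ | $u^2+1$ | large and negative |
| $(v_1,v_2)\cup(v_3,\infty)$ | $u_1$ | $(u-u_2)(u-u_3)$ | large and negative |
| $(v_1,v_2)$ | $u_2$ | $(u-u_1)(u+\beta)$, with $\beta>0$ small | $0$ |

In the first two rows, $\tau>0$, and $\ell\to u_1$ as $d\to-\infty$. In the third, $\tau=-u_1\beta/u_2<0$, and $\ell\to u_1$ as $\beta\to0$. In each row, the positive solutions of (16) are exactly the squares of the target speeds, and we can arrange that
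$$\ell>0,\qquad -\tau H<K.$$
By (15), as $B\to\infty$ we then have $n\to+\infty$, while $t$ stays bounded and eventually $tJ<K$.

*Step 4: construction of the fork.* Let $f_0,f_1,f_2$ be the integrals of $V_0\cdot V_2$, $V_1\cdot V_2$ and $|V_2|^2$ against $\hat\mu$, evaluated at $c=0$. On the front assembly we then have $V_3=V_2-tV_1+V_0$. Hence, at $\varepsilon=0$,
$$\begin{gathered}
S=\hat c\int_bx\,d\mu+f_0,\qquad m=\hat cJ+f_1,\qquad n=f_2,\\
k-n+tm-S=\hat c\,(tJ-K).
\end{gathered}$$
Since $tJ\neq K$, these equations determine $\hat c,f_0,f_1,f_2$ smoothly from $(S,k,m,t,n)$.

Subtract the contribution of the reference front wheel, and call the remainders $\tilde f_0,\tilde f_1,\tilde f_2$. The wheel's contribution is bounded as $B\to\infty$, because $t$ is. So we can fix $B$ large enough that $\tilde f_2>0$.

Choose heights $0<z_1<z_2$, and solve $a_1+a_2=\tilde f_0$ and $z_1a_1+z_2a_2=\tilde f_1$. At the four points $(1-tz_i\pm r,\,0,\,z_i)$ we have $V_2=(0,\pm r,0)$. Give these points the $\hat\mu$-masses
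$$\frac{\tilde f_2}{4r^2}\pm\frac{a_i}{2r}.$$
For a fixed small $r>0$, the masses are positive and produce $\tilde f_0,\tilde f_1,\tilde f_2$. The same formulas work for all nearby values of $(S,k,m,t,n)$. We thus have a smooth family of bicycles, parametrized by $\varepsilon>0$ and these five limiting values.

*Step 5: exact endpoints.* Let $\Phi_\varepsilon$ send the five values to $B$, the zero of $D$, the zero of $E$, and the two lower coefficients of $\Delta$ made monic. The leading coefficients of $D,E,\Delta$ are nonzero at the chosen point, so $\Phi_\varepsilon$ is smooth near it, jointly with $\varepsilon$.

By Step 2, the map $\Phi_0$ between open subsets of $\mathbb R^5$ has the smooth right inverse (14). Its differential is therefore invertible. By the implicit function theorem, for every small $\varepsilon>0$ some bicycle in the family has exactly the data $(B,d,e,q)$. The leading coefficients keep their signs, so its stability conditions are again (16). ∎

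### B. Lowest self-stable speed

In Theorem 1, the speed $v_1$ may be arbitrarily small if the wheels are light enough. We now determine how light they must be.

**Theorem 2.** *If a bicycle is self-stable at speed $v$, then, with $g$ restored,*
$$I_cQ^2v^4+4gHNG\,v^2>4g^2H^2j.\tag{17}$$

*Proof.* By (1) and (4),
$$\langle P,V_0\rangle=0,\qquad\langle P,V_c\rangle=W,\qquad\langle P,Y\rangle=-Hj.$$
Since $V_c\perp Y$, Bessel's inequality gives
$$\|P\|^2\ge W^2/I_c+H^2j.\tag{18}$$
Combining this with (9),
$$H^2j-uHNG<uQW-W^2/I_c\le I_cQ^2u^2/4 .$$
This is (17), with $u=v^2/g$. ∎

Consider a family of bicycles with a fixed wheelbase, a fixed ordinary rear frame and wheels of density $\varepsilon\to0$. Suppose that the trail and the fork's mass and support remain bounded. Then $I_c,Q,H,N$ are bounded, $H$ is bounded away from zero, and $G=O(\varepsilon)$. Also $j$ is at least a constant times $\varepsilon$, since $\gamma^2+(1+\gamma)^2\ge1/2$. So (17) gives
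$$\inf\Sigma\ge \mathrm{const}\cdot\varepsilon^{1/4}.\tag{19}$$

Suppose in addition that $c\to0$ and that $I_c$ stays away from zero. Then $Q/H\to1/w$ and $j/I_{f,xx}\to1$. For speeds tending to zero, the middle term of (17) is $o(\varepsilon)$. Hence
$$\inf\Sigma\ge(1-o(1))\sqrt{2gw}\,\big(I_{f,xx}/I_c\big)^{1/4}.\tag{20}$$
Both bounds are attained, by bicycles that remain stable at all higher speeds.

**Theorem 3.** *Fix a wheelbase, an ordinary rear frame and a fork mass $m_h>0$, and use wheels of density $\varepsilon\to0$. There are designs with bounded forks and $c,\lambda=O(\sqrt\varepsilon)$ such that $\Sigma\supset(v_\varepsilon,\infty)$, where $v_\varepsilon=O(\varepsilon^{1/4})$.*

*If the rear frame is supported on a vertical segment in the plane $y=0$, one can take*
$$v_\varepsilon=(1+o(1))\sqrt{2gw}\,\big(I_{f,xx}/I_c\big)^{1/4}.$$

*Proof.* Take $w=1$ and write $\varepsilon=\eta^2$. The fork consists of two masses $m_h/2$ at the heights $z_1=z_b/2$ and $z_2=3z_b/2$. Their abscissae are $x_i=1+(\xi_i-tz_i)/(1+c)$, so that $V_2=(0,\xi_i,0)$ there. The unknowns are $(c,t,\xi_1,\xi_2)$.

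At $\eta=0$, to first order in the unknowns,
$$S=c\int_bx\,d\mu+\frac{m_h}{2}(\xi_1+\xi_2),\qquad S-k=cK,$$
$$m=c\int_bxz\,d\mu+\frac{m_h}{2}(z_1\xi_1+z_2\xi_2).$$
Since $K>0$ and $z_1\neq z_2$, the quantities $(t,S,k,m)$ are local coordinates at the origin. Fix $\sigma>0$. By the implicit function theorem, the equations
$$S=\sigma\eta,\qquad Ht=S,\qquad \mu_Tm=HS,\qquad JS-Hk=\eta^2\tag{21}$$
have a solution that is smooth in $\eta$ and vanishes at $\eta=0$. Along it, $I,H,J,I_c$ have positive limits.

Write $\asymp$ for equality up to positive factors that are bounded above and below, uniformly in $u>0$ and small $\eta>0$. The field $V_2$ is $O(\eta)$ on the frames, and the wheels have mass $O(\eta^2)$. So $n$ and $A$ are $O(\eta^2)$. From (5), (8), (18) and (21) we obtain
$$W=I_cS\asymp\eta,\qquad B=\frac{JW-I\eta^2}{H}\asymp\eta,\qquad \|P\|^2\asymp\eta^2,$$
$$G\asymp\eta^2,\qquad D=\eta^2+uQG\asymp\eta^2(1+u),\qquad E=uS_rS\asymp\eta^3u.$$
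Thus $B,D,E$ are positive at all speeds. Also $AD/B=O(\eta^3)(1+u)$ and $BE/D=O(\eta^2)u$. Expressing $C$ by (7), and using $Q=H+O(\eta^2)$, we find
$$\frac{\Delta}{BD}=C-\frac{AD}{B}-\frac{BE}{D}=uW\big(1+O(\eta)\big)-\frac{\|P\|^2}{H}\big(1+O(\eta)\big),$$
uniformly in $u>0$. So the bicycle is self-stable whenever $u$ exceeds
$$v_\varepsilon^2=\big(1+O(\eta)\big)\frac{\|P\|^2}{HW}=O(\eta).\tag{22}$$
This proves the first assertion.

Now let the rear frame lie on a vertical segment. At $\eta=0$ we have $H=\mu_Tz_b$ and $J=z_b\int x\,d\mu$. The choice $cx_b=\xi_1=\xi_2=S/\mu_T$ and $t=S/H$ makes $V_2=(S/\mu_T)V_0$ on both frames, and so it solves (21) to first order. By uniqueness of the first-order solution, the actual solution has $V_2=(S/\mu_T)V_0+O(\eta^2)$ on the frames.

Consider the field
$$P-SV_c+HY=-H\big(V_2-(S/\mu_T)V_0-Y\big).$$
It is $O(\eta^2)$ on the frames and $O(\eta)$ on the wheels, so its norm is $O(\eta^2)$. Hence $\|P\|^2=I_cS^2+H^2j+O(\eta^3)$, and (22) becomes
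$$v_\varepsilon^2=\big(1+O(\eta)\big)\Big(\frac SH+\frac{Hj}{I_cS}\Big).$$
The limits of $H$, $I_c$ and $j/\eta^2$ do not depend on $\sigma$, so we may choose $\sigma$ with $S\sim H\sqrt{j/I_c}$. Then $v_\varepsilon^2\sim2\sqrt{j/I_c}$, and $j\sim I_{f,xx}$. ∎

### C. Characteristic polynomials

We now allow all parameters to vary, and prescribe all four eigenvalues at all speeds. By (5), the monic characteristic polynomial $\det L/A$ has the form
$$p(s,v)=s^4+p_1vs^3+(p_2+p_3v^2)s^2+(p_4+p_5v^2)vs+p_6+p_7v^2 .\tag{23}$$

**Theorem 4.** *For every bicycle, $p(s,0)$ has a positive root. Conversely, let $p$ be a real polynomial of the form (23) such that $p(s,0)$ has a simple positive root and $p_7\neq0$. Then $p$ is the monic characteristic polynomial of a bicycle with hoop wheels and four point masses in each frame.*

*Proof.* At $s^2=H/I$ we have $\det L(s,0)=-(ms^2-S)^2\le0$. This gives the first assertion. For the converse, we write $p$ as a determinant, read off a geometry, and then distribute the mass.

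*Step 1: a determinant.* Choose $\rho>0$ with $p(\rho,0)<0$ and $p_3\rho^2+p_7\ne0$. As a polynomial in $v$, $p(\rho,v)$ has degree two or three and a negative constant term. It therefore has a real factorization
$$p(\rho,v)=(Qv^2+N\rho v-\omega)(G\rho v+\omega),\qquad Q\ne0,$$
with $G=0$ if the degree is two. After changing the signs of both factors if necessary, $Q>0$.

The polynomial $p(s,v)-(Qv^2+Nsv-\omega)(Gsv+\omega)$ is invariant under $(s,v)\mapsto(-s,-v)$ and vanishes for $s=\rho$. It is thus divisible by $s^2-\rho^2$. The quotient has the same invariance and total degree two, so it has the form $s^2+kvs+Rv^2-T$. Consequently $p$ is the determinant of a matrix of the form (3), with $T$ in place of $tS$ and with
$$I=n=1,\qquad m=0,\qquad H=\rho^2,\qquad S=\omega.$$
Put $J=N-G$.

Add $a$ times the first column to the second, and then $a$ times the first row to the second. This preserves the form of the matrix, its determinant, the numbers $I,H,G,N,Q$, and $In-m^2=1$. Keeping the same letters for the new entries, we have $m=a$ and $S=\omega+aH$. Setting $s=0$ in the determinant gives
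$$HT=S^2+p_6,\qquad HR=QS-p_7 .\tag{24}$$
Fix $a$ so that $S$ has the sign of $p_7$ and $|S|$ is large. Then
$$\varphi:=\frac{S(S-3p_7/Q)}{S^2+p_6}\in(0,1).$$

*Step 2: the geometry.* Multiply the second row and the second column by a small $\alpha>0$. The monic determinant is unchanged. The required values of $m,S,J,G,Q$ are multiplied by $\alpha$, and those of $n,k,R,T$ by $\alpha^2$. Below, these letters keep their values from Step 1. Choose
$$w=\frac{3H}{2\alpha Q},\quad t=\frac{\alpha T}{S},\quad S_f=\frac{\varphi H}{2},\quad S_r=\frac{(1-\varphi)H}{2},\quad \gamma=-\varphi+\frac{2\alpha G}{H}.$$
Using (24), we obtain
$$\gamma S_r+(1+\gamma)S_f=\alpha G,\qquad \frac{H+S_r+S_f}{w}=\alpha Q,$$
$$\frac{\alpha S+tS_f}{w}=\alpha^2R,\qquad t\,\alpha S=\alpha^2T,$$
as (2) and (3) require. It remains to produce the seven moments (1).

*Step 3: moments of the two assemblies.* Put all mass in the plane $y=0$, where $V_2=(0,\xi,0)$. For small $\alpha$ we have $-1<\gamma<0$, so $(z,\xi)$ are affine coordinates on each assembly. The $y$-component of $V_3$ is
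$$\gamma+\frac{\xi}{\gamma w}\ \text{ on the rear assembly},\qquad 1+\gamma+\frac{\xi-tz}{(1+\gamma)w}\ \text{ on the front assembly}.$$

Assign to each assembly the second moments
$$\Big(\int z^2d\mu,\ \int z\xi\,d\mu,\ \int\xi^2d\mu\Big)=\tfrac12\big(1,\ \alpha m,\ \alpha^2n\big),$$
which form a positive definite matrix. Let the first moments of $(z,\xi)$ be $(h_1,h_2)$ on the front assembly and $(H-h_1,\alpha S-h_2)$ on the rear one. Five of the moments (1) are then correct. The other two are correct if
$$\alpha J=\gamma H+h_1+\frac{\alpha m}{2\gamma w}+\frac{\alpha m-t}{2(1+\gamma)w},$$
$$\alpha^2k=\gamma\alpha S+h_2+\frac{\alpha^2n}{2\gamma w}+\frac{\alpha^2n-t\alpha m}{2(1+\gamma)w}.$$
Define $h_1,h_2$ by these equations. Since $h_1=\varphi H+O(\alpha)$, we can fix $\alpha$ so small that
$$h_1>S_f,\qquad H-h_1>S_r.\tag{25}$$

*Step 4: the masses.* Take hoops of a small radius $r$, with masses $S_r/r$ and $S_f/r$. They have the required spin coefficients. They contribute $S_r$ and $S_f$ to the first moments of $z$, and $O(r)$ to all second moments. By (25), for small $r$ each frame must supply a first moment $\mathbf h\in\mathbb R^2$ with positive $z$-component and a positive definite second moment matrix $\mathbf M$.

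Any such pair is attained above the ground. Choose $\Lambda>0$ so large that $\mathbf M-\mathbf h\mathbf h^T/\Lambda$ is positive definite. Write this matrix as $\frac\Lambda2(\mathbf e_1\mathbf e_1^T+\mathbf e_2\mathbf e_2^T)$, where each $\mathbf e_i$ has nonnegative $z$-component. For $i=1,2$, divide a mass $\Lambda/2$ between the points
$$\mathbf h/\Lambda-\zeta\mathbf e_i\qquad\text{and}\qquad \mathbf h/\Lambda+\mathbf e_i/\zeta$$
in the ratio $1:\zeta^2$. The coefficient of $\mathbf e_i$ has mean zero and variance one, so the four masses have moments $\mathbf h$ and $\mathbf M$. For small $\zeta>0$, all four lie in $z>0$. ∎

The two conditions in Theorem 4 differ only within the null set where $p_7=0$ or $p_2^2=4p_6$. Some exception is unavoidable. If $p_7=0$, then (2) and (5) give $E(0)=S^2S_r/S_f\ge0$, so $p_6<0$ is impossible.

## V. Examples

### A. A bicycle with two stable ranges

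Take $w=1$ m, $c=0$ and $\lambda=-45^\circ$. Each wheel is a hoop of mass 1 kg and radius 0.2 m. The rear frame is a mass of 20 kg at $(x,z)=(0.9,1)$ m, and the fork is a mass of 2 kg at $(1.35,0.15)$ m. Then
$$I=20.165,\quad H=20.7,\quad J=18.605,\quad m=0,\quad n=0.16,\quad k=0.36,$$
$$S=G=0.2,\qquad Q=21.1,\qquad R=0.$$
With $u=v^2/g$ in meters, (5) gives exactly
$$A=3.2264,\qquad B=7.2594,\qquad C=0.721+3.761u,$$
$$D=4.22u-3.731,\qquad E=4.22u-4.18 .$$
All of these are positive for $u\ge1$, while
$$\Delta(1)\approx13.0,\qquad\Delta(2)\approx-14.3,\qquad\Delta(3)\approx74.0 .$$
So the bicycle is stable at $u=1$, unstable at $u=2$, and stable again at $u=3$. For $g=9.81\ \mathrm{m/s^2}$, the zeros of $E$ and $\Delta$ give
$$\Sigma\approx(3.12,\ 3.39)\cup(4.75,\ \infty)\ \mathrm{m/s}.$$

### B. Comparison with proportional steering

The TTF law of [3] is $\chi=\bar c\,\theta$ with $\bar c>0$, at constant speed. Under this law, the first row of (3) becomes
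$$(I+\bar cm)\ddot\theta+\bar cNv\dot\theta+\big(\bar c(Qv^2-S)-H\big)\theta=0.\tag{26}$$
The lowest speed found in [3] is $v_*=\sqrt{gS/Q}$ in our notation. For the asymptotically optimal bicycles of Theorem 3, the proof shows that $v_\varepsilon\sim\sqrt2\,v_*$.

In general, however, $v_*$ does not limit passive balance. Apply Theorem 4 to the polynomial of Sect. V-A, which has $p_6<0<p_7$. In Step 1 we may take $a$ as large as we like, so that $m>0$ and $S/Q$ is arbitrarily large. The scaling by $\alpha$ changes neither property. For $v<v_*$, the first and last coefficients of (26) then have opposite signs for every $\bar c>0$.

Hence *there are bicycles that are self-stable at a speed where every proportional TTF law is unstable.*

## VI. Conclusion and discussion

For the linearized Whipple model, the possible sets of self-stable speeds are exactly those in (11). With light wheels, each of them can be obtained on any ordinary rear frame by designing the fork and steering axis. Every self-stable speed obeys (17), and for bounded designs the resulting fourth-root law is sharp. Halving the lowest attainable speed thus requires reducing the wheel inertia by a factor of order sixteen. Theorem 4 shows that, outside a null set, the mechanics imposes no condition on the coefficients in (23) beyond instability at rest.

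These results concern ideal rolling and small perturbations of the USFM. The constructions may have extreme proportions or slow decay rates, and we have not estimated their nonlinear basins of attraction. It remains to find how the bound (17) changes when a minimum decay rate or a minimum recoverable lean angle is required.
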